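\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pe}{P_{\mathrm{e}}}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\Ihat}{\widehat{I}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\rs}{\rho_{\mathrm{s}}}
\newcommand{\rf}{\rho_{\mathrm{f}}}
\newcommand{\Rcc}{R_{\mathrm{cc}}}

\begin{document}

\title{Exact Recovery in Non-Adaptive Group Testing \\ Against an Adversary Who Knows the Design}
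\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-adaptive group testing, $k$ defective items must be identified among $p$ items from pooled tests that are fixed in advance. We study exact recovery of a uniformly random defective set, with $k \asymp p^{\theta}$ and $\theta\in(0,1)$, when a constant fraction of the tests is corrupted by an adversary who knows the design but sees neither the defective set nor the outcomes. For Z noise (false negatives) and $\theta<1/2$, we determine the optimal rate over all designs. For Z noise and $\theta>1/2$, we show that $e^{\Omega(k^2/p)}$ tests are needed. Reverse Z noise (false positives) has the same capacity as a communication channel, but requires $e^{\Omega(k)}$ tests for every $\theta$. More generally, we treat every finite arbitrarily varying channel with binary input. Apart from boundary cases, which include $\theta=1/2$, we decide whether a positive rate is possible and find the exact threshold of the constant column design. When a positive rate is possible, the optimal rate for sufficiently small $\theta$ is the deterministic-code capacity of the channel. The general decoder uses exhaustive search. For Z noise and $\theta<1/2$, a polynomial-time decoder achieves a positive rate, and achieves the optimal rate when the noise is sufficiently high.
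\end{abstract}

\begin{IEEEkeywords}
Group testing, arbitrarily varying channel, Z channel, exact recovery, information-theoretic limits
\end{IEEEkeywords}

\section{Introduction}

Group testing seeks a small number of defective items in a large population by testing items in pools. It originated in blood screening \cite{Dor43}, and is now used in communication, data storage and molecular biology \cite{AJS19}. When the outcomes are corrupted by independent noise, $O(k\log p)$ tests suffice, and much is known about the constant \cite{SJ20,GJLR,CS24,SPEX}. When the corruption is chosen by an adversary who knows the defective set, no design can guarantee exact recovery from a constant fraction of errors \cite{Che13}.

Scarlett and Johnson \cite{SJ20} found that random false negatives and random false positives can require different numbers of tests, although the two channels have equal capacity. The difference is a constant factor. In this paper, we drop the assumption that the noise is random, and let it depend on the design in an arbitrary way. The difference then becomes exponential. False positives rule out every positive rate. False negatives are often as cheap as random ones while $k \ll \sqrt{p}$, and rule out every positive rate beyond that point. We derive these facts from a classification that covers all finite noise models of this kind.

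\subsection{Overview of Non-Adaptive Group Testing}

The defective set $S$ is uniform among the $k$-subsets of $[p]=\{1,\dots,p\}$. We let $p\to\infty$ with $k\asymp p^{\theta}$ for a fixed $\theta\in(0,1)$, and assume that $k$ is known. A design $\Xv\in\{0,1\}^{n\times p}$ specifies $n$ pools $G_1,\dots,G_n\subseteq[p]$. We write $\Tc_j$ for the set of tests containing item $j$. For $A\subseteq[p]$, define $U_A\in\{0,1\}^n$ by
\begin{equation}
 U_A(t)=\mathbf{1}\{G_t\cap A\neq\emptyset\},
\end{equation}
so that $U_S$ is the vector of noiseless outcomes. Logarithms are natural, and the rate of the design, in nats per test, is
\begin{equation}
 \frac{1}{n}\log\binom{p}{k}\sim\frac{k\log(p/k)}{n}.
\end{equation}
In the \emph{constant column design} with parameter $\nu>0$, the sets $\Tc_j$ are independent uniformly random subsets of $[n]$ of size $\Delta=\lfloor \nu n/k\rfloor$.

\subsection{Noise That Depends on the Design}

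\begin{defn}\label{def:model}
A \emph{noise model} consists of finite alphabets $\Zc$ and $\Yc$, a channel $W(y|u,z)$ with input $u\in\{0,1\}$ and state $z\in\Zc$, a cost $\ell:\Zc\to[0,1]$ that vanishes at some state $z_0$, and a budget $\rho>0$. None of these depends on $p$. A sequence $\zv\in\Zc^n$ is \emph{admissible} if $\sum_t\ell(z_t)\le\rho n$. Given $S$ and $\zv$, the outcomes $Y_t\sim W(\cdot|U_S(t),z_t)$ are independent.
\end{defn}

This is an arbitrarily varying channel (AVC) with a state constraint \cite{CN88}. A decoder forms an estimate $\Shat$ from $(\Xv,\Yv)$, and its error probability is
\begin{equation}\label{eq:pe}
 \pe=\max_{\zv\text{ admissible}}\PP[\Shat\neq S].
\end{equation}
For a random design, we average \eqref{eq:pe} over $\Xv$ \emph{after} taking the maximum. Thus $\zv$ may depend on the design, but not on $S$. We write $R^*(\theta)$ for the supremum of the limiting rates of sequences of designs and decoders with $\pe\to0$, and put $R^*(\theta)=0$ if there are none.

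Our main examples have $\Zc=\{0,1\}$, $\ell(z)=z$ and $\rho\in(0,1)$, so that the adversary selects up to $\rho n$ tests:
\begin{enumerate}
\item In the \emph{Z model}, the selected tests are forced to be negative: $y=u(1-z)$.
\item In the \emph{reverse Z (RZ) model}, they are forced to be positive: $y=u\vee z$.
\item In the \emph{symmetric model}, with $\rho<1/2$, they are flipped: $y=u\oplus z$.
\item In the \emph{adder model}, $y=u+z\in\{0,1,2\}$.
\end{enumerate}
Complementing the input and output exchanges the first two models, so they are equivalent as communication channels.

\subsection{Related Work}

The following results are the closest to ours.
\begin{itemize}
\item For \emph{random noise}, the noisy definite defectives (NDD) algorithm was introduced for Bernoulli designs in \cite{SJ20}, and analyzed for the constant column design in \cite{GJLR}. Chen and Scarlett \cite{CS24} found the exact thresholds of the Bernoulli and near-constant weight designs under symmetric noise. For every binary channel, Coja-Oghlan \emph{et al.} \cite{SPEX} proved a converse for the constant column design, and matched it with a spatially coupled design and an efficient decoder. Random noise is the case $|\Zc|=1$ of Definition \ref{def:model}.
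\item For \emph{worst-case noise and a worst-case defective set}, Cheraghchi \cite{Che13} showed that exact recovery tolerates only an $O(1/k)$ fraction of errors. If a superset of size $O(k)$ is acceptable, then a constant fraction of false positives can be tolerated, but a constant fraction of false negatives cannot. The asymmetry that we find goes the other way.
\item For \emph{communication}, Csisz\'ar and Narayan \cite{CN88} determined the capacity of an AVC with deterministic codes; see also \cite{KK18,DJLSZ}. A design is such a code, with codewords $U_S$. However, many of these codewords are very close to one another, which allows attacks that have no counterpart in \cite{CN88}.
\end{itemize}
We are not aware of earlier results on exact recovery under the criterion \eqref{eq:pe}.

Our proofs use several existing ideas. The first step of our decoder combines information conditions on subsets, as in \cite{AS12,SC16}, with the pairwise comparisons of \cite{CN88,KK18}. The second step follows the iterative correction by expansion in \cite{CGHL,SPEX}. The converse for the constant column design exchanges a defective and a non-defective item, as in \cite{SJ20,CS24,SPEX}. The converse for the Z model bounds masking probabilities by a correlation inequality, as in \cite{MT11,Ald19}, and thins the population, as in \cite{CGHL}. The forging condition defined below is a one-sided relative of overwritability \cite{KK18b}.

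\subsection{Applications of the Noise Model}

In \cite{SJ20}, RZ noise is motivated by interference when detecting the active users of a multiple-access channel. The users' signatures are typically public, so a deliberate interferer can choose its time slots with knowledge of the design, without knowing who is active. This is our RZ model.

In laboratory screening, an assay may fail because its pool contains a sample carrying an inhibitor or a contaminant. Such errors depend on the composition of the pools, so randomizing the design does not make them independent. The criterion \eqref{eq:pe} covers every mechanism that respects the budget and is independent of $S$. It does not cover an adversary who observes the outcomes.

\section{Summary of Main Results}

\subsection{Highlights}

\begin{itemize}
\item Theorem \ref{thm:Z} gives the optimal rate over all designs for the RZ model, and for the Z model with $\theta\ne1/2$. In the Z model, the rate jumps from a positive value to zero at $\theta=1/2$.
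\item Theorem \ref{thm:gen} shows that, apart from boundary cases, every noise model has one of three behaviors. A positive rate is possible for no $\theta$, exactly for $\theta<1/2$, or for all $\theta$. In the last two cases, the AVC capacity is attained for sufficiently small $\theta$.
\item Theorem \ref{thm:cc} gives the exact threshold of the constant column design for every noise model, again apart from boundary cases.
\end{itemize}

\subsection{Preliminaries}\label{sec:prelim}

{\bf Notation.} An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. We write $h$ for binary entropy, $D$ for relative entropy, and $d(a\|b)$ for its Bernoulli version. The \emph{type} of a sequence is its empirical distribution, and $\Ihat$ denotes mutual information computed from a type. Distances between distributions are in $\ell_1$. Let $\mu_q$ be the distribution on $\{0,1\}$ with $\mu_q(0)=q$.

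For a distribution $\phi$ on $\Zc$, write $W_\phi(y|u)=\sum_z\phi(z)W(y|u,z)$ and $\ell(\phi)=\sum_z\phi(z)\ell(z)$. Let $\Pi=\{\pi:\ell(\pi)\le\rho\}$. Let $I(q,\pi)$ be the mutual information of $W_\pi$ with input $\mu_q$, and put $I(q)=\min_{\pi\in\Pi}I(q,\pi)$.

\begin{defn}\label{def:costs}
The \emph{symmetrizing cost} is
\begin{equation}\label{eq:rs}
 \rs(q)=\min\big\{q\,\ell(V_0)+(1-q)\,\ell(V_1)\;:\;W_{V_0}(\cdot|1)=W_{V_1}(\cdot|0)\big\},
\end{equation}
where $V_0,V_1$ are distributions on $\Zc$. A distribution $\phi$ is \emph{blanking} if $W_\phi(\cdot|0)=W_\phi(\cdot|1)$. The \emph{forging cost} is
\begin{equation}
 \rf=\min\big\{\ell(\pi)\;:\;W_\pi(\cdot|1)=W_\phi(\cdot|1)\text{ for some blanking }\phi\big\}.
\end{equation}
An empty minimum is $\infty$. In particular, $\rf<\infty$ if and only if a blanking distribution exists.
\end{defn}

The cost of $\phi$ does not appear in $\rf$, since the adversary will use $\phi$ on a vanishing fraction of the tests. Define
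\begin{equation}
 \Qc=\{q\in(0,1):\rs(q)>\rho\},\qquad C=\sup_{q\in\Qc}I(q).
\end{equation}
When $\Qc\ne\emptyset$, the number $C$ is the deterministic-code capacity of the AVC \cite{CN88}. We have $I(q)>0$ on $\Qc$, since a blanking $\pi\in\Pi$ would allow $V_0=V_1=\pi$ in \eqref{eq:rs}.

{\bf Standard bounds.} We use the method of types \cite{CK11}. In particular, if $\mathbf{u}\in\{0,1\}^n$ is exchangeable and independent of a sequence $\mathbf{v}$ over a fixed alphabet, then
\begin{equation}\label{eq:mi}
 \PP[\Ihat(\mathbf{u};\mathbf{v})\ge a]\le n^{O(1)}e^{-na}.
\end{equation}
For a binomial variable $N$, we use \cite[Ch.~4]{MU05}
\begin{equation}\label{eq:bin}
 \PP[N\ge t]\le2^{-t}\qquad\text{for }t\ge6\,\EE[N].
\end{equation}

{\bf Random attacks.} The success probability is at most $|\Yc|^n/\binom pk$, so in converse proofs we may assume $n\ge k$. If $\zv$ is drawn independently of $S$ and is admissible w.h.p., then the resulting error probability is at most $\pe+o(1)$. For $\pi\in\Pi$, let $\pi_p$ be the mixture that gives weight $1/\log p$ to $z_0$ and the remaining weight to $\pi$. By Hoeffding's inequality, an i.i.d.\ sequence from $\pi_p$ is admissible w.h.p., even after any $n/\log^2p$ of its entries are changed.

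\subsection{Z and Reverse Z Noise}

Define
\begin{equation}
 I_{\mathrm Z}(q)=h\big((1-\rho)(1-q)\big)-(1-q)h(\rho),\qquad
 L(q)=\log q\cdot\log\big(1-(1-\rho)q\big),
\end{equation}
with $L(0)=0$.

\begin{thm}\label{thm:Z}
{\em (Z and RZ models)} Fix $\rho\in(0,1)$ and $\theta\in(0,1)$.
\begin{enumerate}
\item {\bf [RZ]} In the RZ model, if $\log n=o(k)$, then $\pe\to1$ for all designs and decoders.
\item {\bf [Z, dense]} In the Z model with $\theta>1/2$, if $\log n=o(k^2/p)$, then $\pe\to1$ for all designs and decoders.
\item {\bf [Z, sparse]} In the Z model with $\theta<1/2$,
\begin{equation}\label{eq:Zrate}
 R^*(\theta)=\max_{\rho\le q\le1}\ \min\Big\{I_{\mathrm Z}(q),\ \frac{1-\theta}{\theta}L(q)\Big\}.
\end{equation}
\item {\bf [Efficient decoding]} In the setting of part 3, some positive rate is achievable with polynomial-time decoding. If $\rho\big(\log\frac1{1-\rho}-1\big)\ge\frac{1-\theta}{\theta}$, then so is every rate below $R^*(\theta)$.
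\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{sec:pfZ}. \end{proof}

\begin{rem}
Without the constraint $q\ge\rho$, the right side of \eqref{eq:Zrate} is the rate achieved in \cite{SPEX} under random Z noise. When the constraint is inactive, that rate therefore survives arbitrary dependence of the noise on the design. For $\rho=0.1$, the optimal rate equals the capacity $0.529$ up to $\theta\approx0.436$, decreases to about $0.415$ as $\theta\uparrow1/2$, and is zero for $\theta>1/2$.
\end{rem}

\subsection{General Noise Models}

\begin{thm}\label{thm:gen}
{\em (Arbitrary designs)} Fix a noise model and $\theta\in(0,1)$.
\begin{enumerate}
\item {\bf [Forging]} If $\rho>\rf$ and $\log n=o(k)$, then $\pe\to1$ for all designs and decoders.
\item {\bf [Blanking]} If $\rf<\infty$, $\theta>1/2$ and $\log n=o(k^2/p)$, then $\pe\to1$ for all designs and decoders.
\item {\bf [Positive rates]} Suppose that $\Qc\ne\emptyset$ and $\rho<\rf$. Then $R^*(\theta)>0$ for $\theta<1/2$. If $\rf=\infty$, this also holds for $\theta>1/2$.
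\item {\bf [Capacity]} Under the assumptions of part 3, $R^*(\theta)\le C$. There is a constant $\theta_0>0$, depending only on the model, such that $R^*(\theta)=C$ for all $\theta\le\theta_0$.
\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{sec:pfgen}. \end{proof}

If $\rho>\max_q\rs(q)$, then $R^*(\theta)=0$ by Lemma \ref{lem:global} below. Hence we have decided whether $R^*(\theta)>0$ in every case except $\theta=1/2$, $\rho=\rf$ and $\rho=\max_q\rs(q)$.

Our threshold for the constant column design uses the following quantities. For $q\in(0,1)$, $b\in\{0,1\}$ and a distribution $\phi$ on $\Zc$, let
\begin{equation}
 P_{b,\phi}(u,y)=\mu_q(u)\,W_\phi(y|u\vee b).
\end{equation}
This describes a test of an item with status $b$, where $u$ indicates whether another defective is present. For a distribution $T$ on $\{0,1\}\times\Yc$ and $\theta\ne1/2$, put
\begin{align}
 e_0(T,\pi)&=\min\Big\{D(T\|P_{0,\pi}),\ \min_\phi\frac{D(T\|P_{0,\phi})}{\theta}\Big\},\label{eq:e0}\\
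 e_1(T,\pi)&=\min\Big\{\frac{D(T\|P_{1,\pi})}{\theta},\ \min_\phi\frac{D(T\|P_{1,\phi})}{2\theta-1}\Big\}.\label{eq:e1}
\end{align}
Here $\phi$ ranges over \emph{all} distributions on $\Zc$, and the second term of \eqref{eq:e1} is omitted when $\theta<1/2$. Finally, let
\begin{equation}
 E(q,\theta)=\min_{\pi\in\Pi}\ \min_T\ \max\{e_0(T,\pi),e_1(T,\pi)\}.
\end{equation}
These minima are attained, since $D$ is lower semicontinuous.

\begin{thm}\label{thm:cc}
{\em (Constant column design)} Fix a noise model, $\theta\in(0,1)\setminus\{1/2\}$, and $\nu>0$ such that $q=e^{-\nu}\in\Qc$. Let
\begin{equation}
 \Rcc=\min\big\{I(q),\ \nu(1-\theta)E(q,\theta)\big\}.
\end{equation}
For $R>0$, consider the constant column design with parameter $\nu$ and $n=\lceil k\log(p/k)/R\rceil$ tests.
\begin{enumerate}
\item {\bf [Achievability]} If $R<\Rcc$, then some decoder has $\pe\to0$.
\item {\bf [Converse]} If $R>\Rcc$, then every decoder has $\liminf\pe>0$.
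\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{sec:pfcc}. \end{proof}

If instead $\rs(e^{-\nu})<\rho$, then Lemma \ref{lem:global} shows that this design achieves no positive rate.

\subsection{Comparison of the Channels}

Direct substitution in Definition \ref{def:costs} gives the following table, whose last column concerns $\theta\ne1/2$.
\begin{center}
\begin{tabular}{l|c|c|l}
Model & $\rs(q)$ & $\rf$ & A positive rate is possible for\\ \hline
RZ & $1-q$ & $0$ & no $\theta$\\
Z & $q$ & $1$ & $\theta<1/2$ only\\
Symmetric & $\min\{q,1-q\}$ & $1/2$ & $\theta<1/2$ only\\
Adder & $1-q$ & $\infty$ & every $\theta$
\end{tabular}
\end{center}

To interpret the results, note that each item occupies about a $1/k$ fraction of the tests. The adversary can therefore \emph{target} about $k$ items and control the states of all their tests. There are then about $p$ ordinary non-defectives, $k$ targeted non-defectives, $k$ ordinary defectives and $k^2/p$ targeted defectives. The exponents $1,\theta,\theta,2\theta-1$ of these counts are the denominators in \eqref{eq:e0}--\eqref{eq:e1}. Under RZ noise, any targeted item can be made to look defective. Under Z noise, a targeted item can only be hidden, which matters only if it is defective. This becomes likely when $k^2\gg p$.

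The targeted terms can matter even for $\theta<1/2$. Take the symmetric model with $\rho=0.1$, $q=1/2$ and $\theta=0.45$. Choosing $T=\mu_{1/2}\times\mu_{0.27}$ and uniform $\phi$ gives $\Rcc<0.10$. For random flips with probability $0.1$, we have $D(T\|P_{0,\pi})+D(T\|P_{1,\pi})\ge-2\log\sum\sqrt{P_{0,\pi}P_{1,\pi}}=-2\log0.8$. Hence $E\ge-2\log(0.8)/(1+\theta)$ in that model, which gives $\Rcc>0.11$.

\section{Proof of Theorem \ref{thm:cc} (Constant Column Design)}\label{sec:pfcc}

Throughout this section, let $\delta=\nu(1-\theta)/R$, so that $\Delta=(\delta+o(1))\log p$. We write $\pi_{\zv}$ for the type of $\zv$, which lies in $\Pi$ when $\zv$ is admissible.

\subsection{Achievability via a Two-Step Decoder}\label{sec:ach}

Assume $R<\Rcc$, so that $R<I(q)$ and $\delta E(q,\theta)>1$. It follows that $\rho<\rf$. Indeed, otherwise $P_{1,\pi}=P_{0,\phi}$ for some $\pi\in\Pi$ and some blanking $\phi$, which gives $E=0$.

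The decoder uses two families of sets. For $\alpha\in[0,1]$, let $\Ac_\alpha$ consist of the distributions
\begin{equation}\label{eq:A}
 (v,u,u',y)\mapsto\mu_{q^\alpha}(v)\,\mu_{q^{1-\alpha}}(u)\sum_zQ(u',z)\,W(y|v\vee u,z),
\end{equation}
where $Q$ is any distribution on $\{0,1\}\times\Zc$ whose second marginal lies in $\Pi$. For $b\in\{0,1\}$ and $\tau>0$, let
\begin{equation}
 \Kc_b=\big\{(P_{0,\pi},T):\ \pi\in\Pi,\ \delta\, e_b(T,\pi)\le1+\tau\big\}.
\end{equation}
Fix $\tau$ with $1+\tau<\delta E$. The distribution $P_{0,\pi}$ determines $W_\pi$, and hence $e_b(\cdot,\pi)$. Thus the compact sets $\Kc_0$ and $\Kc_1$ are disjoint. Let $d_0>0$ be their distance, where distances in the two components are added.

\medskip
\noindent\fbox{\parbox{0.97\columnwidth}{
{\bf Two-step decoder} (parameters $R'\in(R,I(q))$ and $\eta,\xi>0$):
\begin{enumerate}
\item Let $\Lc$ be the family of $k$-sets $A$ such that
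\[
 \Ihat(U_F;\,U_{A\setminus F},\Yv)\ge R'|F|/k\quad\text{for all }F\subseteq A\text{ with }|F|\ge\eta k .
\]
Say that $A$ \emph{beats} $A'$ if the type of $(U_{A\cap A'},U_{A\setminus A'},U_{A'\setminus A},\Yv)$ is within $\xi$ of $\Ac_{|A\cap A'|/k}$. Let $\Shat_0$ be a member of $\Lc$ that beats every member of $\Lc$, or any $k$-set if there is none.
\item Let $\widehat P$ be the type of $(U_{\Shat_0},\Yv)$, and let $T_j(A)$ be the type of $(U_{A\setminus\{j\}},\Yv)$ restricted to $\Tc_j$. Output the result of $\lceil\log_2k\rceil+2$ iterations of
\[
 \Shat_{i+1}=\big\{j:\ (\widehat P,T_j(\Shat_i))\text{ is closer to }\Kc_1\text{ than to }\Kc_0\big\}.
\]
\end{enumerate}}}
\medskip

{\bf Analysis of First Step.} We first show that the pairwise comparisons separate distant sets. Both costs in Definition \ref{def:costs} arise here.

\begin{lem}\label{lem:beat}
For every $\epsilon>0$ there is $\xi>0$ such that any two $k$-sets that beat each other share more than $(1-\epsilon)k$ items.
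\end{lem}
\begin{proof}
Otherwise, let $\xi\to0$ and use compactness. We obtain $\alpha\le1-\epsilon$ and a distribution in $\Ac_\alpha$ that remains in $\Ac_\alpha$ when $u$ and $u'$ are exchanged. Let $Q$ and $Q'$ be the two corresponding choices in \eqref{eq:A}, and put $x=q^{1-\alpha}\in(0,1)$. Both have first marginal $\mu_x$. With $V_u=Q(\cdot|u)$ and $V'_u=Q'(\cdot|u)$, we get
\[
 W_{V_{u'}}(\cdot|v\vee u)=W_{V'_u}(\cdot|v\vee u')
\]
for all $u,u'$ and all $v$ with $\mu_{q^\alpha}(v)>0$. Let $\bar V_u=(V_u+V'_u)/2$. Combining the cases $(u,u')=(1,0)$ and $(0,1)$ gives
\begin{equation}\label{eq:sym}
 W_{\bar V_0}(\cdot|1)=W_{\bar V_1}(\cdot|v).
\end{equation}
Moreover, $\pi=x\bar V_0+(1-x)\bar V_1$ lies in $\Pi$.

If $\alpha=0$, then $x=q$, and \eqref{eq:sym} with $v=0$ gives $\rs(q)\le\rho$. If $\alpha>0$, then \eqref{eq:sym} holds for both values of $v$. So $\bar V_1$ is blanking and $W_\pi(\cdot|1)=W_{\bar V_1}(\cdot|1)$, which gives $\rf\le\rho$. Both conclusions contradict our assumptions.
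\end{proof}

The next lemma is proved in Appendix \ref{app:info}.

\begin{lem}\label{lem:info}
Let $q\in(0,1)$, $\nu=-\log q$ and $\beta\in[0,1]$. Let $U_1\sim\mu_{q^\beta}$ and $U_2\sim\mu_{q^{1-\beta}}$ be independent, and let $Y\sim W_\pi(\cdot|U_1\vee U_2)$. Then $I(U_1;U_2,Y)\ge\beta I(q,\pi)$. Moreover, if $I(q,\pi)>0$, then $\nu D(P_{1,\pi}\|P_{0,\pi})>I(q,\pi)$.
\end{lem}

We say that the first step is \emph{$\epsilon$-accurate} if $|\Shat_0\triangle S|\le2\epsilon k$ and the type of $(U_S,\Yv)$ is within $\epsilon$ of $P_{0,\pi_\zv}$.

\begin{lem}\label{lem:step1}
For every $\epsilon>0$ there are $\eta,\xi>0$ with the following property. For each $\gamma>0$, w.h.p.\ over $\Xv$, the first step is $\epsilon$-accurate with probability at least $1-\gamma$ for every admissible $\zv$.
\end{lem}

A bound of the form $e^{-cn}$ for fixed $\zv$ does not permit a union bound over $|\Zc|^n$ sequences. We will amplify it by running several independent experiments on the same design.

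\begin{proof}
Take $\xi$ from Lemma \ref{lem:beat}, and let $\eta=\min\{1,\xi/(4\nu)\}$. Fix an admissible $\zv$, a positive integer $r$, and a small $\zeta\le\min\{\epsilon,\xi/2\}$.

\emph{One experiment.} Let $\kappa=\sqrt{k/p}$. Fix $S$ and a set $H$ of items with $|H|\le2rk$ and $|S\cap H|\le\kappa k$. Condition on arbitrary values of the columns in $H$. Let $\Gc$ be the event that, for all $A\subseteq S$ and $B\subseteq H$, the type of $(U_A,U_{S\setminus A},U_B,\Yv)$ is within $\zeta$ of \eqref{eq:A}, with $\alpha=|A|/k$ and $Q$ equal to the type of $(U_B,\zv)$.

To bound $\PP[\Gc^c]$, first let each item of $S\setminus H$ choose $\Delta$ tests independently with replacement. The items of $S\cap H$ meet only $o(n)$ tests, so the expected type is within $o(1)$ of its target. Each count in the type is a function of at most $\nu n$ choices and of the channel randomness in $n$ tests. Changing one of these variables changes the count by at most $2$. McDiarmid's inequality gives a failure probability $O(e^{-cn})$ for each $(A,B)$, where $c>0$ does not depend on $r$.

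Conditioning on distinct choices within each column costs a factor of at most $(1-\Delta^2/n)^{-k}=e^{o(n)}$. There are $2^{O(k)}=e^{o(n)}$ pairs $(A,B)$. Hence $\PP[\Gc^c]\le e^{-cn+o(n)}$.

On $\Gc$, the following hold:
\begin{itemize}
\item The type of $(U_S,\Yv)$ is within $\epsilon$ of $P_{0,\pi_\zv}$.
\item We have $S\in\Lc$. This follows from Lemma \ref{lem:info} and uniform continuity of mutual information, once $\zeta$ is small in terms of $\eta(I(q)-R')$.
\item The set $S$ beats every $k$-set $A'$ with $|A'\setminus(S\cup H)|<\eta k$. Indeed, replacing $U_{A'\setminus S}$ by $U_B$ with $B=(A'\setminus S)\cap H$ moves the type by at most $2\eta\nu\le\xi/2$.
\end{itemize}

For $F$ disjoint from $S\cup H$ with $\eta k\le|F|\le k$, let $\Bc_F$ be the event that $\Ihat(U_F;U_A,\Yv)\ge R'|F|/k$ for some $A\subseteq S\cup H$. The vector $U_F$ is exchangeable and independent of $(U_A,\Yv)$. Thus \eqref{eq:mi} gives $\PP[\Bc_F]\le e^{-nR'|F|/k+o(n)}$. The number of such sets of size $f$ is at most $(ep/(\eta k))^f=e^{nRf/k+o(n)}$. Writing $\Bc_\emptyset=\Gc^c$, we obtain for large $p$ that
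\begin{equation}\label{eq:one}
 \sum_F\PP[\Bc_F]\le e^{-c'n},
\end{equation}
where $c'>0$ does not depend on $r$.

If no $\Bc_F$ occurs, then $S$ lies in $\Lc$ and beats every member of $\Lc$. In that case $S$ and $\Shat_0$ beat each other, and the first step is $\epsilon$-accurate by Lemma \ref{lem:beat}.

\emph{Several experiments.} Let $(S_i,\Yv_i)$, $1\le i\le r$, be independent experiments with the same $\Xv$ and $\zv$. Given sets $F_1,\dots,F_r$, put $H_0=\emptyset$ and $H_i=H_{i-1}\cup S_i\cup F_i$. Call $(F_1,\dots,F_r)$ a \emph{chain} if, for every $i$, we have $|S_i\cap H_{i-1}|\le\kappa k$ and the event $\Bc_{F_i}$ occurs for $(S_i,H_{i-1},\Yv_i)$.

Condition on $S_1,\dots,S_r$. The first $i-1$ requirements involve only the columns in $H_{i-1}$ and the channel randomness of the first $i-1$ experiments. We may therefore apply \eqref{eq:one} to sum over $F_r$, then over $F_{r-1}$, and so on. The expected number of chains is at most $e^{-c'rn}$.

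Now fix a design for which the first step fails to be $\epsilon$-accurate with probability more than $\gamma$ under $\zv$. We build a chain greedily. Given the past, Markov's inequality shows that $|S_i\cap H_{i-1}|>\kappa k$ with probability at most $2r\kappa=o(1)$. If this does not happen and experiment $i$ fails, then some $F_i$ extends the chain. So a chain exists with probability at least $(\gamma/2)^r$.

Such designs therefore have probability at most $(2/\gamma)^re^{-c'rn}$. Choose $r>(\log|\Zc|)/c'$ and take a union bound over $\zv$.
\end{proof}

{\bf Analysis of Second Step.} We need the following properties of the design, proved in Appendix \ref{app:design}. The last one limits the number of items that the adversary can target.

\begin{lem}\label{lem:design}
Let $K=\lceil4/\theta\rceil$ and $g=\min\{\theta,1-\theta\}/2$. For every $\sigma>0$ there is $\epsilon_0>0$ such that the following hold w.h.p.
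\begin{enumerate}
\item[(D1)] Every set of $m\le\epsilon_0k$ items meets at least $(1-\sigma)m\Delta$ tests.
\item[(D2)] Every pool has size $(1+o(1))\nu p/k$.
\item[(D3)] Any two items share at most $K$ tests.
\item[(D4)] Each item shares two or more tests with at most $p^{1-\theta-g}$ other items.
\item[(D5)] For all $\zv\in\Zc^n$ and all $\phi$, the number of items $j$ such that $\zv$ has type $\phi$ on $\Tc_j$ is at most $12pe^{-\Delta D(\phi\|\pi_\zv)}+|\Zc|n$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:local}
Fix a design satisfying (D2)--(D5). Uniformly over admissible $\zv$, w.h.p.\ every item $j$ satisfies $(P_{0,\pi_\zv},T_j(S))\in\Kc_b$, where $b=\mathbf{1}\{j\in S\}$.
\end{lem}
\begin{proof}
Write $\pi=\pi_\zv$. Fix $j$ and condition on its status $b$. Let $M_j$ be the set of other items sharing at least two tests with $j$. Let $\Oc_j$ be the event that $|S\cap M_j|<K_1:=\lceil3/g\rceil$. By (D4), it fails with probability at most $(|M_j|k/(p-1))^{K_1}=O(p^{-3})$. Hence w.h.p.\ all the events $\Oc_j$ hold.

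The sets $G_t\setminus(M_j\cup\{j\})$, $t\in\Tc_j$, are disjoint and have size $(1+o(1))\nu p/k$. The probability that $S$ misses a prescribed $a$ of them is at most $(q+o(1))^a$. Given this, it hits all the others with probability at most $(1-q+o(1))^{\Delta-a}$, because multivariate hypergeometric counts are negatively associated \cite{JP83}. On $\Oc_j$, the items of $M_j$ affect at most $KK_1$ of these tests. Therefore, for every $\mathbf{u}\in\{0,1\}^{\Tc_j}$,
\begin{equation}
 \PP\big[\Oc_j,\ U_{S\setminus\{j\}}=\mathbf{u}\text{ on }\Tc_j\big]\le p^{o(1)}\prod_{t\in\Tc_j}\mu_q(u_t).
\end{equation}

Let $\widetilde P_{b,\phi}(z,u,y)=\phi(z)\mu_q(u)W(y|u\vee b,z)$, and suppose that $\zv$ has type $\phi$ on $\Tc_j$. By the method of types, the probability that $\Oc_j$ holds and $(\zv,U_{S\setminus\{j\}},\Yv)$ has type $\widetilde T$ on $\Tc_j$ is at most $p^{o(1)}e^{-\Delta D(\widetilde T\|\widetilde P_{b,\phi})}$. If $T$ is the $(u,y)$-marginal of $\widetilde T$, then data processing gives
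\[
 D(\widetilde T\|\widetilde P_{b,\phi})\ge D(T\|P_{b,\phi}),\qquad
 D(\phi\|\pi)+D(\widetilde T\|\widetilde P_{b,\phi})=D(\widetilde T\|\widetilde P_{b,\pi})\ge D(T\|P_{b,\pi}).
\]

Let $N_b(T)$ count the items $j$ of status $b$ for which $\Oc_j$ holds and $T_j(S)=T$. There are $p^{o(1)}$ types, and $n=kp^{o(1)}$. Summing over items with the help of (D5) gives
\begin{equation}\label{eq:count}
 \EE[N_b(T)]\le p^{o(1)}\Big(\frac kp\Big)^{b}\Big(p\,e^{-\Delta D(T\|P_{b,\pi})}+k\max_\phi e^{-\Delta D(T\|P_{b,\phi})}\Big).
\end{equation}
If $\delta e_b(T,\pi)>1+\tau$, then \eqref{eq:e0}--\eqref{eq:e1} show that the right side is $p^{-\Omega(1)}$. (For $b=1$ and $\theta<1/2$, the second term is at most $p^{2\theta-1+o(1)}$ for every $T$.) Summing over these $T$ proves the lemma.
\end{proof}

\emph{Wrapping up.} Let $\sigma=d_0/112$, and choose $\epsilon$ with $4\epsilon\le\epsilon_0$ and $(1+4\nu)\epsilon\le d_0/8$. Suppose that the first step is $\epsilon$-accurate and that the conclusions of Lemmas \ref{lem:design} and \ref{lem:local} hold. Then $\widehat P$ is within $d_0/8$ of $P_{0,\pi_\zv}$.

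Let $A=\Shat_i\triangle S$, and suppose that $|A|\le2\epsilon k$. Call $j$ \emph{disturbed} if at least $7\sigma\Delta$ of its tests contain an item of $A\setminus\{j\}$. For an undisturbed item, $T_j(\Shat_i)$ is within $14\sigma=d_0/8$ of $T_j(S)$. The pair $(\widehat P,T_j(\Shat_i))$ is then within $d_0/4$ of the correct set $\Kc_b$, so the item is classified correctly.

We claim that at most $|A|/2$ items are disturbed. Otherwise $A\ne\emptyset$, and we may take a set $A'$ of $\lfloor|A|/2\rfloor+1$ disturbed items. Put $F=A\cup A'$, so that $|F|\le3|A'|$ and $|F|\le\epsilon_0k$. By (D1), at most $2\sigma|F|\Delta\le6\sigma|A'|\Delta$ of the item--test incidences of $F$ lie in tests containing two or more items of $F$. But $A'$ supplies at least $7\sigma|A'|\Delta$ such incidences, a contradiction.

Thus each iteration at least halves the number of errors, and the output is $S$. Since $\gamma$ in Lemma \ref{lem:step1} is arbitrary, $\pe\to0$. The argument is unchanged if each $\Kc_b$ is replaced by a finite $(d_0/4)$-net, so the second step can be run in polynomial time.

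\subsection{Algorithm-Independent Converse}

We begin with two standard constraints that hold for every design.

\begin{lem}\label{lem:global}
Consider any sequence of designs, possibly random, with $\pe\to0$. Let $\hat q$ be the fraction of zeros in $U_S$, and let $\bar q=\EE[\hat q]$.
\begin{enumerate}
\item[(a)] For every $\eta>0$, we have $\PP[\rs(\hat q)<\rho-\eta]\to0$.
\item[(b)] For every $\pi\in\Pi$, we have $\frac1n\log\binom pk\le I(\bar q,\pi)+o(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The minimum in \eqref{eq:rs} is attained at one of finitely many vertices of a polytope. If the claim fails, then for one vertex $(V_0,V_1)$ the inequality $\hat q\,\ell(V_0)+(1-\hat q)\ell(V_1)<\rho-\eta$ has probability at least $a>0$ along a subsequence.

The adversary draws an independent copy $\widetilde S$ of $S$, and then independent states $z_t\sim V_{U_{\widetilde S}(t)}$. It uses $z_0$ throughout if the result is inadmissible. With probability at least $a^2$, both $S$ and $\widetilde S$ satisfy the inequality. For such a pair, the law of $\Yv$ is within $o(1)$ of $\prod_tW_{V_{U_{\widetilde S}(t)}}(\cdot|U_S(t))$, which is symmetric in $S$ and $\widetilde S$. Hence $\pe\ge a^2/2-o(1)$.

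(b) Draw the states i.i.d.\ from $\pi_p$. Given $\Xv$, let $q_t$ be the probability that $U_S(t)=0$. By concavity, $I(S;\Yv|\Xv)\le\sum_t\EE[I(q_t,\pi_p)]\le nI(\bar q,\pi_p)$. Now apply Fano's inequality.
\end{proof}

For the constant column design, $\hat q\to q$ in probability, so part (b) handles $R>I(q)$. It remains to treat $\delta E(q,\theta)<1$. In this case there are $\pi\in\Pi$, a distribution $T$, and pairs $(\phi_b,a_b)$ such that
\begin{equation}\label{eq:viol}
 \delta D(T\|P_{b,\phi_b})<a_b-3\gamma,\qquad b\in\{0,1\},
\end{equation}
for some $\gamma>0$. According to the term attaining the minimum in $e_b$, each $b$ falls into one of two cases:
\begin{itemize}
\item In the \emph{ordinary} case, $\phi_b=\pi$, and $a_0=1$ or $a_1=\theta$.
\item In the \emph{targeted} case, $\phi_b$ is arbitrary, and $a_0=\theta$ or $a_1=2\theta-1>0$.
\end{itemize}
In the ordinary case we use $\pi_p$ in place of $\phi_b$ below.

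{\bf The attack.} Let $m=\lfloor k^{1-\gamma}\rfloor$. The adversary draws disjoint uniformly random sets $J_0,J_1$, where $|J_b|=m$ in the targeted case and $J_b=\emptyset$ otherwise. It then draws independent states. It uses $\phi_1$ on tests meeting $J_1$, uses $\phi_0$ on the other tests meeting $J_0$, and uses $\pi_p$ elsewhere. Since $m\Delta=o(n/\log^2p)$, the states are admissible w.h.p.

For the analysis, split $S$ at random into $S'$ and $S''$ with $|S''|=m$. The \emph{label} of an item records which of $S',S'',J_0,J_1$ contain it. The labels are exchangeable and independent of $\Xv$. Call the items of $\Phi=S''\cup J_0\cup J_1$ \emph{marked}. We single out two kinds of items:
\begin{itemize}
\item \emph{Kind 1} is $S''\cap J_1$ in the targeted case, and $S''\setminus J_0$ in the ordinary case.
\item \emph{Kind 0} is $J_0\setminus S$ in the targeted case, and $[p]\setminus(S\cup\Phi)$ in the ordinary case.
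\end{itemize}
By hypergeometric concentration, w.h.p.\ there are at least $p^{a_b-2\gamma}$ items of kind $b$.

Choose types $T_\Delta\to T$ with denominator $\Delta$ and the same support as $T$. Call $j\notin S'$ \emph{ambiguous} if $(U_{S'},\Yv)$ has type $T_\Delta$ on $\Tc_j$. Call $j$ \emph{isolated} if it shares no test with $\Phi\setminus\{j\}$.

\begin{lem}\label{lem:amb}
W.h.p.\ there is an ambiguous isolated item of each kind.
\end{lem}
\begin{proof}
Fix $b$, and condition on the labels and on all columns except those of kind $b$. Call a test \emph{clean} if it contains no marked item outside kind $b$. All but $o(n)$ tests are clean, and w.h.p.\ $U_{S'}$ vanishes on a fraction $q+o(1)$ of them.

Suppose first that the items of kind $b$ are marked. Give each of them independent private outcomes from $W_{\phi_b}(\cdot|U_{S'}(t)\vee b)$ on its tests. We couple these with $\Yv$ so that they agree wherever the item is the only marked one. Say that an item \emph{qualifies} if its tests are clean and its private outcomes have joint type $T_\Delta$ with $U_{S'}$.

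Items qualify independently, each with probability at least $p^{-\delta D(T\|P_{b,\phi_b})-o(1)}$. This probability is also at most $1/2$ for large $p$, since qualifying fixes the value of a hypergeometric variable whose variance diverges. By \eqref{eq:viol}, some item qualifies w.h.p. Condition on the first such item and its column. Every other column of kind $b$ then has density at most $2$ relative to the uniform law. So the chosen item fails to be isolated with probability at most $2m\Delta^2/n=o(1)$. If it is isolated, it is ambiguous.

If the items of kind $b$ are unmarked, then $b=0$ is ordinary, and their columns are independent of $\Yv$. W.h.p.\ the type of $(U_{S'},\Yv)$ on the clean tests is $P_{0,\pi}+o(1)$. Given $\Yv$, these items are independently ambiguous and isolated, each with probability at least $p^{-\delta D(T\|P_{0,\pi})-o(1)}$. We conclude by \eqref{eq:viol}.
\end{proof}

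{\bf Exchanging two labels.} Choose $i$ uniformly among the ambiguous isolated items of kind 1. Then choose $j$ uniformly among the ambiguous items of kind 0 that share no test with $\Phi\setminus\{i,j\}$. By Lemma \ref{lem:amb}, both choices are possible w.h.p. Exchange the labels of $i$ and $j$.

This preserves the likelihood of $\Yv$ given $\Xv$ and the labels. If $j$ is marked, then $i$ and $j$ have disjoint tests, and each is the only marked item in its tests. Their types agree, so the two likelihood factors are simply exchanged. If $j$ is unmarked, compare with the labeling in which both items are unmarked non-defectives. Giving the label of $i$ to either item multiplies the likelihood by
\[
 \prod_{u,y}\Big(\frac{W_{\phi_1}(y|1)}{W_{\pi_p}(y|u)}\Big)^{\Delta T_\Delta(u,y)},
\]
where the product is over the support of $T$. The denominators are positive because $D(T\|P_{0,\pi})<\infty$.

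The exchange fixes $S'$, and hence the set of ambiguous items. It also preserves the isolation of every other marked item. The numbers of options in the two choices are therefore unchanged, and the reverse move has the same probability. We have constructed a probability-preserving involution, defined w.h.p., that fixes $(\Xv,\Yv)$ and changes $S$. Hence $\pe\ge1/2-o(1)$, which completes the proof of Theorem \ref{thm:cc}.

\section{Proof of Theorem \ref{thm:gen} (Arbitrary Designs)}\label{sec:pfgen}

\subsection{Achievability}

Let $q\in\Qc$ and $\rho<\rf$, and suppose that $E(q,\theta)=0$. For $\theta<1/2$, this means that $P_{1,\pi}=P_{0,\phi}$ for some $\pi\in\Pi$ and some $\phi$. Then $W_\pi(\cdot|1)=W_\phi(\cdot|0)=W_\phi(\cdot|1)$, contradicting $\rho<\rf$. For $\theta>1/2$, the same identity holds with $\pi$ unrestricted, so $\rf<\infty$. Since $I(q)>0$, part 3 follows from Theorem \ref{thm:cc}.

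For part 4, take points of $\Qc$ that converge to some $q^*$ and along which $I\to C$. We have $q^*\in(0,1)$, since $0<C=I(q^*)\le h(q^*)$. By Theorem \ref{thm:cc}, it suffices to show that $\nu(1-\theta)E(q,\theta)\ge C$ for all small $\theta$ and all $q=e^{-\nu}$ near $q^*$.

Suppose that this fails along a sequence with $\theta\to0$ and $q\to q^*$. Pass to a subsequence on which the minimizers $(\pi,T)$ converge. Since $e_1$ is bounded, the limit satisfies $T=P_{1,\pi}$. If the second term of \eqref{eq:e0} attains the minimum infinitely often, then also $T=P_{0,\phi}$ for some $\phi$, contradicting $\rho<\rf$. Otherwise, lower semicontinuity gives
\[
 (-\log q^*)\,D(P_{1,\pi}\|P_{0,\pi})\le C\le I(q^*,\pi),
\]
which contradicts Lemma \ref{lem:info}.

\subsection{Design-Independent Converse}\label{sec:attacks}

{\bf Capacity.} Suppose that $\pe\to0$ at limiting rate $R$, and pass to a subsequence with $\bar q\to q$. The function $\rs$ is either identically infinite, or concave and continuous. Lemma \ref{lem:global}(a) and Jensen's inequality give $\rs(q)\ge\rho$. By concavity and $\Qc\ne\emptyset$, the point $q$ lies in the closure of $\Qc$. Lemma \ref{lem:global}(b) now gives $R\le I(q)\le C$.

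For the remaining parts, let $\lambda=\log(np)$. Call a test \emph{heavy} if $|G_t|>\lambda p/k$, and \emph{light} otherwise. Except with probability $ne^{-\lambda}=1/p$, every heavy test contains a defective. We may therefore replace the channel input of every heavy test by $1$, at a cost of $o(1)$ in the error probability.

{\bf Forging.} Take $\pi$ and a blanking $\phi$ with $\ell(\pi)=\rf<\rho$ and $W_\pi(\cdot|1)=W_\phi(\cdot|1)$. The adversary picks a uniform item $j$. It draws independent states from $\phi$ on the light tests containing $j$, and from $\pi$ elsewhere. The expected fraction of tests using $\phi$ is at most $\lambda/k=o(1)$, so the states are admissible w.h.p.

Every light test now has law $W_\pi(\cdot|U_{S\cup\{j\}}(t))$. Thus the law of $\Yv$ depends only on $S\cup\{j\}$. W.h.p.\ $j\notin S$, and then $j$ is uniform among the $k+1$ elements of this union. The success probability is at most $1/(k+1)+o(1)$, proving part 1.

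{\bf Blanking.} Under the assumptions of part 2, we have $\lambda=o(k^2/p)$. We can thus choose an integer $m$ with $mk/p\to\infty$ and $m\lambda/k\to0$. The adversary picks a uniform $m$-set $J$. It draws independent states from a blanking distribution on the light tests meeting $J$, and uses $z_0$ elsewhere. The expected cost is at most $nm\lambda/k=o(n)$, so the states are admissible w.h.p.

Given $J$ and $S\setminus J$, the outcomes are independent of $S\cap J$, which is uniform among the subsets of $J$ of its size. W.h.p.\ $0<|S\cap J|<m$. The success probability is therefore at most $1/m+o(1)$, proving part 2.

\section{Proof of Theorem \ref{thm:Z} (Z and Reverse Z Noise)}\label{sec:pfZ}

We have $\rf=0$ in the RZ model and $\rf=1$ in the Z model, so parts 1 and 2 follow from Theorem \ref{thm:gen}. From now on we consider the Z model with $\theta<1/2$. Let $\psi(q)=-\log(1-(1-\rho)q)$, so that $L(e^{-\nu})=\nu\psi(e^{-\nu})$.

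\subsection{Achievability}

Here $\Qc=(\rho,1)$, and $I(q)=I_{\mathrm Z}(q)$ by data processing. If $e_0(T,\pi)<\infty$, then $T(0,1)=0$. For such $T$ and any $\pi\in\Pi$,
\[
 D(T\|P_{1,\pi})\ge-\log\big(1-P_{1,\pi}(0,1)\big)\ge\psi(q).
\]
Hence $E(q,\theta)\ge\psi(q)/\theta$. Theorem \ref{thm:cc} and continuity in $q$ give the lower bound in \eqref{eq:Zrate}.

{\bf Efficient decoding.} Suppose that $q>\rho$, $R<\Rcc$, and
\begin{equation}\label{eq:sep}
 R<\nu\,d\big(1-\rho\,\big\|\,(1-q)(1-\rho)\big).
\end{equation}
We replace the exhaustive first step by a threshold rule like the first step of NDD \cite{SJ20}. Let $\bar y$ be the overall fraction of positive tests, and let $\chi>0$ be small. Let $\Shat_0$ consist of the items whose fraction of positive tests is at least $\bar y/(1-q)-2\chi$.

Let $a\in[1-\rho,1]$ be the fraction of tests that the adversary leaves alone. The statement about the type of $(U_S,\Yv)$ in Lemma \ref{lem:step1} shows that w.h.p.\ $\bar y/(1-q)$ is within $\chi$ of $a$. A missed defective then has a positive fraction below $a-\chi$. By \eqref{eq:count} and Pinsker's inequality, w.h.p.\ there are $o(k)$ such items.

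An included non-defective has a positive fraction of at least $a-3\chi$. The probability of $y=1$ is $(1-q)a$ under $P_{0,\pi_\zv}$, and at most $1-q<1-\rho$ under any $P_{0,\phi}$. For small $\chi$, the sum of \eqref{eq:count} over the relevant types is therefore at most
\[
 p^{1-\delta\, d(a-3\chi\|(1-q)a)+o(1)}+k\,p^{-\delta\, d(1-\rho-3\chi\|1-q)+o(1)}.
\]
By data processing and \eqref{eq:sep}, we have $\delta\,d(a\|(1-q)a)>1-\theta$ for all $a\in[1-\rho,1]$. Hence both terms are $o(k)$ for small $\chi$, uniformly in $a$. The new first step is thus $\epsilon$-accurate w.h.p.\ for every $\epsilon>0$, and the second step recovers $S$ in polynomial time.

The right side of \eqref{eq:sep} is positive, which proves the first claim of part 4. For $q>\rho$,
\[
 d\big(1-\rho\,\|\,(1-q)(1-\rho)\big)\ge(1-\rho)\log\frac1{1-q}+\rho\log\rho\ge(1-\rho)\Big(\log\frac1{1-\rho}-1\Big),
\]
whereas $\psi(q)\le(1-\rho)/\rho$. Under the hypothesis of the second claim, \eqref{eq:sep} therefore follows from $R<\frac{1-\theta}\theta L(q)$. Given part 3, this proves part 4.

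\subsection{Design-Independent Converse}

Consider deterministic designs with $\pe\to0$ and limiting rate $R>0$, so that $n=O(k\log p)$. Random designs reduce to this case by fixing a good realization. Lemma \ref{lem:global}(a) gives
\begin{equation}\label{eq:qrho}
 \EE\big[\max\{\rho-\hat q,0\}\big]\to0 .
\end{equation}
For the rest of the proof, the adversary forces each test to be negative independently with probability $\rho(1-1/\log p)$.

{\bf Reduction to small degrees.} As in Section \ref{sec:attacks}, set the input of every heavy test to $1$. An item lies in at most $n\lambda/k=O(\log^2p)$ light tests on average. So only $o(p)$ items lie in more than $\log^3p$ light tests, and we reveal their status to the decoder. By \eqref{eq:qrho} and Markov's inequality, there is a value of the revealed information for which the following hold:
\begin{itemize}
\item The number of unrevealed defectives is $(1+o(1))k$.
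\item The conditional error probability is $o(1)$.
\item The conditional mean of $\hat q$ is at least $\rho-o(1)$.
\end{itemize}
Condition on this value and delete the revealed items. We continue to write $p$, $k$, $S$ and $G_t$ for what remains. The set $S$ is still uniform.

Call a test \emph{active} if it is light and contained no revealed defective. All other tests have constant input $1$, and for them we put $q_t=0$. For an active test, put $\nu_t=k|G_t|/p=O(\log p)$ and $q_t=e^{-\nu_t}$. Then $\PP[U_S(t)=0]=(1+o(1))q_t$ uniformly in $t$. Pass to a subsequence on which $\frac1n\sum_tq_t\to q$, so that $q\ge\rho$. Fano's inequality, as in Lemma \ref{lem:global}(b), gives $R\le I_{\mathrm Z}(q)$.

It remains to show that $R\le\frac{1-\theta}\theta L(q)$. Suppose otherwise. The function $L$ is continuous and concave (Appendix \ref{app:concave}), so for some $c\in(0,1)$ and all large $p$,
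\begin{equation}\label{eq:deficit}
 \sum_tL(q_t)\le n\big(L(q)+o(1)\big)\le(1-c)\,k\log k .
\end{equation}

{\bf Masked items.} Let $s=\log^{-4}p$ and $x=(1-\log^{-2}p)k/p$. We generate $S$ in three rounds:
\begin{enumerate}
\item Put each item in a set $V$ independently with probability $x/s$.
\item Put each item of $V$ in a set $S_0$ independently with probability $s$.
\item Complete $S_0$ uniformly to a $k$-set $S$. (If $|S_0|>k$, draw $S$ afresh.)
\end{enumerate}
W.h.p.\ the last round adds at least $k/(2\log^2p)$ items. For an active test, $|G_t\cap V|$ has mean $O(\log^5p)$. By Bernstein's inequality, w.h.p.\ all these counts are within $O(\log^3p)$ of their means, and then $s|G_t\cap V|=\nu_t+o(1)$ uniformly. Fix such a set $V$.

Call $j$ \emph{masked} if $j\notin S_0$ and every active test containing $j$ is forced to be negative or meets $S_0$. Let $M$ be the set of masked items. Given $j\notin S_0$, the requirement for test $t$ has probability $1-(1+o(1))(1-\rho)q_t$. These requirements are increasing events in independent variables, so they are positively correlated by Harris's inequality \cite{Har60}. Hence
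\[
 \PP[j\in M]\ge(1-s)\exp\Big(-(1+o(1))\sum_{t\in\Tc_j}\psi(q_t)\Big).
\]
The average over $j$ of the sum in the exponent is $\frac1k\sum_tL(q_t)$. Jensen's inequality and \eqref{eq:deficit} give
\begin{equation}
 \EE|M|\ge(p/k)\,k^{c-o(1)}.
\end{equation}

The event $\{j\in M\}$ depends on the states of the active tests containing $j$. It also depends on the second-round choices for $j$ and for the items of $V$ in those tests. In total these are $\log^{O(1)}p$ independent variables. By the bounds on pool sizes and degrees, each variable affects at most $(p/k)\log^{O(1)}p$ of the events. Therefore
\[
 \mathrm{Var}|M|\le\EE|M|\cdot(p/k)\log^{O(1)}p=o\big((\EE|M|)^2\big),
\]
and w.h.p.\ $|M|\ge(p/k)k^{c/2}$ by Chebyshev's inequality.

The last round then gives $0<|S\cap M|<|M|$ w.h.p. Given $V$, $S_0$, $\zv$ and $S\setminus M$, the outcomes are determined, while $S\cap M$ is uniform among the subsets of $M$ of its size. The success probability therefore tends to zero. This contradiction completes the proof of \eqref{eq:Zrate}.

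\section{Conclusion}

When the noise may depend on the design, capacity alone does not determine whether exact recovery is possible at a positive rate. The answer also depends on whether the adversary can forge or blank an item, and on whether $k$ exceeds $\sqrt p$. We have classified all finite binary-input models in this respect, apart from boundary cases, and found the optimal rates of the Z model (for $\theta\ne1/2$) and the RZ model.

For general models, including the symmetric one, we have not shown that the constant column design is optimal beyond small $\theta$. Other open questions are the case $\theta=1/2$, the tightness of the exponential lower bounds, and polynomial-time decoding at the optimal rate for all noise levels.

\appendices

\section{Proof of Lemma \ref{lem:info}}\label{app:info}

By independence, $I(U_1;U_2,Y)=I(U_1;Y|U_2)=q^{1-\beta}I(q^\beta,\pi)$. Call this quantity $f(\beta)$. Write the channel input as the OR of independent variables $B_1,\dots,B_m\sim\mu_{q^{1/m}}$. The terms
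\[
 I(B_i;Y|B_1,\dots,B_{i-1})=I(B_i;Y,B_1,\dots,B_{i-1})
\]
are non-decreasing in $i$ by exchangeability, and $f(j/m)$ is the sum of the last $j$ of them. So $f(j/m)/j$ is non-increasing in $j$. By continuity, $f(\beta)\ge\beta f(1)=\beta I(q,\pi)$.

For the second claim, let $D_1=D(W_\pi(\cdot|1)\|W_\pi(\cdot|0))$, so that $D(P_{1,\pi}\|P_{0,\pi})=qD_1$. Using $W_\pi(\cdot|0)$ as a reference output distribution gives $I(q^\beta,\pi)\le(1-q^\beta)D_1$. Hence, for even $m$,
\[
 2f(1/2)\le mf(1/m)\le m\,q^{1-1/m}(1-q^{1/m})D_1\longrightarrow\nu qD_1 .
\]
At $\beta=1/2$, we have $2f(1/2)-f(1)=I(U_1;U_2|Y)$. This vanishes only if $W_\pi(y|0)W_\pi(y|1)=W_\pi(y|1)^2$ for every $y$. That forces $W_\pi(\cdot|0)=W_\pi(\cdot|1)$, and so $I(q,\pi)=0$.

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

(D1) Expose the $m\Delta$ incidences of a given $m$-set one at a time. Each falls in a previously used test with conditional probability at most $m\Delta/(n-\Delta)\le2\nu\epsilon_0$. At least $\sigma m\Delta$ of them do so with probability at most $2^{m\Delta}(2\nu\epsilon_0)^{\sigma m\Delta}$. For small $\epsilon_0$ this is at most $p^{-2m}$, and we sum over the at most $p^m$ sets of each size.

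(D2) Each pool size is binomial with mean $p\Delta/n\sim\nu p/k$, so the Chernoff bound applies.

(D3) Two items share $i$ or more tests with probability at most $(\Delta^2/n)^i=p^{-i\theta+o(1)}$. Take $i=K$ and sum over pairs.

(D4) Given $\Tc_j$, the count is binomial with mean at most $p^{1-2\theta+o(1)}$. Apply \eqref{eq:bin} with $t=p^{1-\theta-g}$, and sum over $j$.

(D5) A uniform $\Delta$-set is an i.i.d.\ sample conditioned on being distinct, an event of probability at least $1/2$. So $\zv$ has type $\phi$ on it with probability at most $2e^{-\Delta D(\phi\|\pi_\zv)}$. By \eqref{eq:bin}, the claimed bound fails with probability at most $2^{-|\Zc|n}\le(2|\Zc|)^{-n}$. Sum over the $|\Zc|^n$ sequences and the $p^{o(1)}$ types.

\section{Concavity of $L$}\label{app:concave}

For $q\in(0,1)$, put $w=(1-\rho)q$. Differentiating twice gives
\[
 q^2L''(q)=-\log(1-w)-\frac{2w}{1-w}+\frac{w^2\log(1/q)}{(1-w)^2}.
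\]
We have $-\log(1-w)\le w/(1-w)$ and $\log(1/q)\le\log(1/w)\le(1-w)/w$. Hence $L''(q)\le0$.

\begin{thebibliography}{99}

\bibitem{Dor43} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Stat.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{AJS19} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, no.~3--4, pp.~196--392, 2019.

\bibitem{SJ20} J.~Scarlett and O.~Johnson, ``Noisy non-adaptive group testing: A (near-)definite defectives approach,'' arXiv:1808.09143.

\bibitem{GJLR} O.~Gebhard, O.~Johnson, P.~Loick, and M.~Rolvien, ``Improved bounds for noisy group testing with constant tests per item,'' arXiv:2007.01376.

\bibitem{CS24} J.~Chen and J.~Scarlett, ``Exact thresholds for noisy non-adaptive group testing,'' arXiv:2401.04884.

\bibitem{SPEX} A.~Coja-Oghlan, M.~Hahn-Klimroth, L.~Hintze, D.~Kaaser, L.~Krieg, M.~Rolvien, and O.~Scheftelowitsch, ``Noisy group testing via spatial coupling,'' arXiv:2402.02895.

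\bibitem{Che13} M.~Cheraghchi, ``Noise-resilient group testing: Limitations and constructions,'' \emph{Discrete Appl. Math.}, vol.~161, pp.~81--95, 2013.

\bibitem{CN88} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp.~181--193, 1988.

\bibitem{KK18} O.~Kosut and J.~Kliewer, ``Finite blocklength and dispersion bounds for the arbitrarily-varying channel,'' arXiv:1801.03594.

\bibitem{DJLSZ} B.~K. Dey, S.~Jaggi, M.~Langberg, A.~D. Sarwate, and Y.~Zhang, ``Codes for adversaries: Between worst-case and average-case jamming,'' \emph{Found. Trends Commun. Inf. Theory}, 2024.

\bibitem{AS12} G.~Atia and V.~Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1880--1901, 2012.

\bibitem{SC16} J.~Scarlett and V.~Cevher, ``Phase transitions in group testing,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2016.

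\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' arXiv:1911.02287.

\bibitem{MT11} M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1736--1745, 2011.

\bibitem{Ald19} M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp.~2058--2061, 2019.

\bibitem{KK18b} O.~Kosut and J.~Kliewer, ``Authentication capacity of adversarial channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018.

\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{MU05} M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}. Cambridge Univ. Press, 2005.

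\bibitem{JP83} K.~Joag-Dev and F.~Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Stat.}, vol.~11, pp.~286--295, 1983.

\bibitem{Har60} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, pp.~13--20, 1960.

\end{thebibliography}

\end{document}
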